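# Residual bootstrap consistency and the oracle property for penalized least squares estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the penalties for which the residual bootstrap is consistent in linear regression with a fixed number of covariates and iid errors of finite variance. The penalty is any nonrandom function, and may be nonconvex, discontinuous or infinite. Suppose that the global minimizer of the penalized criterion has a limit law at rate $n^{1/2}$. We show that the bootstrap is consistent if and only if the standardized estimator is asymptotically the point of a closed subgroup of $\mathbb R^p$ nearest to a shifted least squares estimator. Up to a constant bias and rounding to a lattice, equivalence to least squares in a correct linear submodel is thus necessary and sufficient.

Two further results concern normal errors and the bootstrap that uses the true error law. In fixed dimension, consistency forces the root-$n$ limit law of any estimator to have a subgroup as its support. In arbitrary dimension, we bound the distance from an oracle estimator by a power of the bootstrap error, with dimension-free constants. The error is measured over half-spaces for convex penalties, and in total variation for nonconvex penalties that leave the criterion strongly convex in the fitted values.

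*AMS Subject Classification:* Primary: 62J07; Secondary: 62G09, 62E20, 49Q22.

*Keywords and Phrases:* Closed subgroup; Optimal transport; Oracle property; Penalized regression; Random measure.

## 1 Introduction

We work with the linear model
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with nonrandom $x_i\in\mathbb R^p$ and iid errors. A penalized least squares estimator is a global minimizer
$$\hat\beta_n\in\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+P_n(u),\tag{1.2}$$
where $P_n:\mathbb R^p\to(-\infty,\infty]$ is nonrandom. Examples are the Lasso (Tib96), bridge estimators, SCAD (FL01), best subset selection, group and rank penalties, and constrained least squares.

The residual bootstrap of (Fre81) works for some of these estimators and fails for others. Confirming a heuristic of (KF00), Chatterjee and Lahiri (CL10) showed that the bootstrap distribution of the Lasso has a random limit. It is inconsistent when the tuning parameter is of order $n^{1/2}$ and some coefficient vanishes. In contrast, the same bootstrap is consistent for the adaptive Lasso (CL11), (CL13), and for least squares after Lasso selection (LY13). (DCL19) obtained consistency and higher order accuracy in growing dimension for three classes of estimators, which include SCAD and the Lasso with a larger tuning parameter.

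Each of these positive results concerns an estimator that behaves, apart from a bias, like least squares in the true submodel. It is natural to ask whether this is a limitation of the proofs or of the bootstrap. The question matters because estimators that select the model consistently have unbounded maximal scaled risk (LP08). One would like a penalty that shrinks or selects, has bounded risk, and can be bootstrapped.

We answer the question for fixed $p$ and estimators with a root-$n$ limit law. Let $T_n$ and $Z_n$ be the standardized errors of $\hat\beta_n$ and of least squares. Theorem 3.2 shows that the residual bootstrap is consistent if and only if
$$T_n=\Pi_H(Z_n+b)+o_p(1),\tag{1.3}$$
where $b$ is a constant and $\Pi_H$ is the nearest point map onto a closed additive subgroup $H$ of $\mathbb R^p$. If $H$ is a subspace, (1.3) is an oracle expansion. Otherwise $H$ has a lattice factor. This second case is impossible for convex penalties, but it does occur, and it yields an estimator with all three of the properties asked for above. No regularity of $P_n$ is assumed.

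We also give two extensions for normal errors and the bootstrap that uses the true error law. Theorem 3.6 treats arbitrary estimators with a root-$n$ limit law. Theorem 3.7 shows that an oracle expansion is necessary in every dimension. It covers convex penalties under consistency over half-spaces, and weakly convex penalties under consistency in total variation.

The closest general result is that of Beran (Ber97), who showed that consistency of the parametric bootstrap is equivalent to local asymptotic equivariance. There the estimator that generates the resamples must have a limit law with full-dimensional support, which excludes every case of (1.3) except $H=\mathbb R^p$. (Düm93) and (FS19) characterize consistency for directionally differentiable functions of an estimator that is itself bootstrapped correctly. In our problem the resamples are centered at the penalized estimator, and the criterion is different. For linear statistics, (Mam92) showed that the bootstrap works exactly when the normal approximation does. The lattice case shows that this equivalence fails for (1.2).

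The proofs rest on the fact that every estimator (1.2) is a subgradient of a convex function evaluated at $Z_n$. By the uniqueness theorem of optimal transport (Bre91), (McC95), such a map is determined by the law of its output. Bootstrap consistency, which is an identity between laws, therefore becomes a functional equation that we can solve.

Section 2 sets up the bootstrap, Section 3 states the results, and Section 4 contains the proofs.

## 2 Description of the bootstrap method

We assume throughout that the minimum in (1.2) is finite and attained for every response vector. Ties are broken by any measurable rule.

Let $F$ be the law of $\epsilon_1$, with mean zero and variance $\sigma^2$. Let $\hat F_n$ be the empirical law of the residuals $y_i-x_i'\hat\beta_n$ after subtraction of their mean. Given the data, draw $e_1^*,\dots,e_n^*$ independently from $\hat F_n$, and let $\beta_n^*$ be the estimator computed from the responses $x_i'\hat\beta_n+e_i^*$.

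Let $X_n$ be the design matrix and $q$ its rank. Let $U_n$ be an $n\times q$ matrix whose columns are an orthonormal basis of the column space of $X_n$. When $q=p$, take $U_n=X_n(X_n'X_n)^{-1/2}$. Put $D_n=\sigma^{-1}U_n'X_n$ and
$$T_n=D_n(\hat\beta_n-\beta),\quad Z_n=\sigma^{-1}U_n'\epsilon,\quad T_n^*=D_n(\beta_n^*-\hat\beta_n),\quad Z_n^*=\sigma^{-1}U_n'e^*.$$
When $q=p$ we have $D_n=\sigma^{-1}(X_n'X_n)^{1/2}$, so this is the usual root-$n$ scaling in convenient coordinates.

Write $G_n$ for the law of $T_n$, $\hat G_n$ for the conditional law of $T_n^*$, and $\varrho$ for the Prohorov metric. The residual bootstrap is *consistent* if $\varrho(\hat G_n,G_n)\to0$ in probability. The *ideal bootstrap* $\tilde G_n$ is defined like $\hat G_n$, but with the $e_i^*$ drawn from $F$.

The letter $Z$ denotes a standard normal vector. For a finite convex function $\psi$, set
$$\mu_\psi(h)=\mathcal L\big(\nabla\psi(h+Z)-h\big).\tag{2.1}$$

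Every closed subgroup of $\mathbb R^p$ has the form
$$H=V\oplus\mathbb Zw_1\oplus\dots\oplus\mathbb Zw_k,\qquad k\ge0,\tag{2.2}$$
where $V$ is a subspace and $w_1,\dots,w_k$ are linearly independent vectors in $V^\perp$. The nearest point map $\Pi_H$ is uniquely defined and continuous almost everywhere. For a subspace $V$, the vector $\Pi_VZ_n$ is the standardized error of least squares in the correct submodel $\{u:D_n(u-\beta)\in V\}$. We call this an *oracle estimator*. The subspace need not correspond to a set of coordinates, and it may be the whole space.

## 3 Main results

The results in fixed dimension use the following conditions.

**(C.1)** $p$ and $\beta$ are fixed, and $n^{-1}\sum_{i=1}^n x_ix_i'\to\mathbf C$, a positive definite matrix.

**(C.2)** The errors are iid with mean zero and variance $\sigma^2\in(0,\infty)$.

**(C.3)** $T_n$ converges in distribution to a random vector $T_\infty$ with law $G_\infty$.

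If $T_n$ is only bounded in probability, the results apply along subsequences. The first theorem shows that $G_\infty$ alone determines the limit of the bootstrap, whatever the penalty.

**Theorem 3.1** (LIMIT DISTRIBUTION OF THE BOOTSTRAP). *Suppose that (C.1)–(C.3) hold for an estimator (1.2). There is a finite convex function $\psi$, unique up to an additive constant, such that $\nabla\psi(Z)$ has law $G_\infty$. Moreover,*
$$T_n=\nabla\psi(Z_n)+o_p(1)\qquad\text{and}\qquad\varrho\big(\hat G_n,\mu_\psi(T_n)\big)\xrightarrow{p}0.$$
*In particular, $\hat G_n$ converges weakly to the random measure $\mu_\psi(T_\infty)$.*

For the Lasso, this is the random limit found in (CL10). Our main result identifies all cases in which the random limit equals $G_\infty$.

**Theorem 3.2** (CHARACTERIZATION OF CONSISTENCY). *Suppose that (C.1)–(C.3) hold for an estimator (1.2). The following are equivalent.*

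*(a) The residual bootstrap is consistent.*

*(b) $G_\infty=\mathcal L(\Pi_H(Z+b))$ for some closed subgroup $H$ and some $b\in\mathbb R^p$.*

*(c) $T_n=\Pi_H(Z_n+b)+o_p(1)$ for some closed subgroup $H$ and some $b\in\mathbb R^p$.*

*Suppose, in place of (C.3), that $T_n-a_n$ converges in distribution for nonrandom $a_n=o(n^{1/2})$. Then (a) implies that $T_n=a_n+c+\Pi_H(Z_n+b)+o_p(1)$ for some closed subgroup $H$ and some $b,c\in\mathbb R^p$.*

The last assertion allows a diverging bias, as occurs for the Lasso tuned for selection consistency.

**Corollary 3.3** (THE ORACLE PROPERTY). *Suppose that (C.1)–(C.3) hold for an estimator (1.2).*

*(i) The bootstrap is consistent if $G_\infty=N(b,\Pi_V)$ for a subspace $V$ and some $b\in V$.*

*(ii) This condition is also necessary, unless some $w'T_\infty$ has support equal to $\mathbb Z$. The exception cannot occur if the $P_n$ are convex.*

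*(iii) The bootstrap is inconsistent if the law of some $w'T_\infty$ is neither absolutely continuous nor discrete.*

By (i), an oracle limit law for a global minimizer, established at the single value $\beta$, already implies bootstrap consistency there. The resampled problem needs no separate analysis. By (iii), the bootstrap fails whenever the limit law of a coefficient mixes an atom at zero with a continuous part. This is the typical behavior under conservative model selection; see (KF00) and (PL09). Part (ii) contains the inconsistency result of (CL10).

(CL10) left open the behavior of the bootstrap under contiguous parameters. Put $\beta_{n,h}=\beta+D_n^{-1}h$, and let $G_{n,h}$ be the law of $D_n(\hat\beta_n-\beta_{n,h})$ when $\beta_{n,h}$ is the true parameter.

**Corollary 3.4** (CONTIGUOUS PARAMETERS). *Suppose that (C.1)–(C.3) and statement (b) of Theorem 3.2 hold. Under $\beta_{n,h}$, the bootstrap distribution converges in probability to $G_\infty$, while $G_{n,h}$ converges to $\mathcal L(\Pi_H(h+Z+b)-h)$. These limits are equal if $h\in H$ and mutually singular otherwise.*

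Thus the bootstrap is consistent for every $h$ only if $T_n=Z_n+b+o_p(1)$. Also, the limiting quadratic risk under $\beta_{n,h}$ is at least $\operatorname{dist}(h,H)^2$. For convex penalties satisfying (C.1)–(C.3), a consistent bootstrap therefore leaves two possibilities: the estimator is equivalent to least squares plus a constant, or its local asymptotic risk is unbounded. Nonconvex penalties can avoid both.

**Example 3.5.** Assume (C.1) and (C.2), and fix $c>0$. Let $P_n(u)=0$ if every $u_j$ lies in
$$cn^{-1/2}\mathbb Z\ \cup\ \{x:|x|\ge n^{-1/4}\},$$
and let $P_n(u)=\infty$ otherwise. The constraint set contains a grid of mesh $cn^{-1/2}$. Hence $\|T_n-Z_n\|$ is bounded by a constant, and $\sup_\beta nE\|\hat\beta_n-\beta\|^2=O(1)$.

Fix $\beta$, and let $H_0=\{t:t_j\in c\mathbb Z\text{ whenever }\beta_j=0\}$. For large $n$, the constraint on $t=n^{1/2}(u-\beta)$ coincides with $t\in H_0$ on the ball $\|t\|<n^{1/4}$. It follows that $T_n\xrightarrow{d}\Pi_H(Z)$ with $H=\sigma^{-1}\mathbf C^{1/2}H_0$. So the bootstrap is consistent at every $\beta$, although the limit law is not normal when a coefficient vanishes. The probability of selecting exactly the true model tends to $P(\Pi_H(Z)\in V)$, with $V$ as in (2.2). This is as close to one as we please when $c$ is large.

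We next drop the form (1.2). The following result allows cross-validated tuning, adaptive weights, local minimizers and stepwise procedures.

**Theorem 3.6** (ARBITRARY ESTIMATORS). *Let $\hat\beta_n$ be any measurable estimator, and suppose that (C.1)–(C.3) hold with normal errors. The ideal bootstrap is consistent if and only if the support $H$ of $G_\infty$ is a closed subgroup and $G_{n,h}\to G_\infty$ weakly for every $h\in H$. In that case, with $V$ as in (2.2), $G_\infty$ is the convolution of $N(0,\Pi_V)$ with a law on $H$, and each $w'T_\infty$ is absolutely continuous or discrete.*

For $H=\mathbb R^p$, this is the conclusion of (Ber97) together with Hájek's convolution theorem.

Finally, we remove all conditions on $n$, $p$, $X_n$ and $\beta$. Define
$$\omega_n^2=\inf_V\ \sup_{\|a\|=1}\operatorname{Var}\big(a'(T_n-\Pi_VZ_n)\big),$$
where $V$ ranges over the subspaces of $\mathbb R^q$. If $\omega_n$ is small, a single oracle estimator reproduces every estimable linear function of $\hat\beta_n$, up to a constant and an error that is small relative to the least squares standard error.

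For laws $G,G^\circ$ on $\mathbb R^q$, let $\Delta(G,G^\circ)$ be the supremum over unit vectors $a$ of the Lévy distance between their images under $t\mapsto a't$. It is at most the supremum of $|G(A)-G^\circ(A)|$ over half-spaces $A$. Let $\|G-G^\circ\|_{TV}$ be the corresponding supremum over Borel sets.

**Theorem 3.7** (ARBITRARY DIMENSION). *Let the errors be iid $N(0,\sigma^2)$, and let $\hat\beta_n$ be given by (1.2).*

*(i) If $P_n$ is convex, then for every $\gamma\in(0,1/2)$,*
$$\omega_n^2\le C(\gamma)\,\big[E\,\Delta(\tilde G_n,G_n)\big]^{\gamma}.$$

*(ii) If $u\mapsto P_n(u)+(1-L^{-1})\|X_nu\|^2$ is convex for some $L\ge1$, then*
$$\omega_n^2\le C(L)\,\big[E\,\|\tilde G_n-G_n\|_{TV}\big]^{1/8}.$$

*The constants depend only on $\gamma$ and $L$, respectively.*

**Corollary 3.8** (THE RESIDUAL BOOTSTRAP IN GROWING DIMENSION). *Let the errors be iid $N(0,\sigma^2)$ and the $P_n$ convex, and let $p$, $X_n$ and $\beta$ vary with $n$. Suppose that $q(\|T_n\|^2+\log\log n)/n\to0$ in probability. If $\Delta(\hat G_n,G_n)\to0$ in probability, then $\omega_n\to0$.*

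**Remark:** Theorem 3.7 and Corollary 3.8 give necessity only, and we do not claim that the exponents are sharp. All our results concern the law of the whole vector, or of all its linear functions simultaneously. They do not exclude that an inconsistent bootstrap is valid for a particular functional.

## 4 Proofs

Constants $C$ and $C(\cdot)$ may change from line to line and depend only on their displayed arguments. Matrix norms are operator norms. We write $\mathcal L_*$ for conditional laws given the data.

For a finite convex function $\varphi$, let $\partial\varphi$ be its subdifferential and $\varphi^\dagger(t)=\sup_z\{z't-\varphi(z)\}$ its conjugate. Let $\nabla\varphi(z)$ be the subgradient of least norm. The function $\varphi$ is differentiable almost everywhere, and $\nabla\varphi$ is continuous at each point of differentiability. In particular, $h\mapsto\mu_\varphi(h)$ is weakly continuous.

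Define
$$\psi_n(z)=\sup_u\Big\{z'D_n(u-\beta)-\tfrac12\|D_n(u-\beta)\|^2-\frac{P_n(u)}{2\sigma^2}\Big\}.$$
When $z=\sigma^{-1}U_n'(y-X_n\beta)$, this maximization is the problem (1.2) for the response $y$. Hence $\psi_n$ is a finite supremum of affine functions, and the slope of a maximizing affine function is a subgradient. Therefore
$$T_n\in\partial\psi_n(Z_n),\qquad T_n+T_n^*\in\partial\psi_n(T_n+Z_n^*).\tag{4.1}$$
Under the assumption of Theorem 3.7(ii), $\psi_n$ is the conjugate of an $L^{-1}$-strongly convex function of $t=D_n(u-\beta)$. Then $\nabla\psi_n$ is $L$-Lipschitz (cf. Proposition 12.60, (RW98)). Convex penalties correspond to $L=1$.

The first lemma uses the coupling argument of (BF81) and (Fre81).

**Lemma 4.1.** *Suppose that (C.1) and (C.2) hold and $T_n=o_p(n^{1/2})$. Then $Z_n\xrightarrow{d}Z$ and $\varrho(\mathcal L_*(Z_n^*),\mathcal L(Z))\xrightarrow{p}0$.*

*Proof of Lemma 4.1.* Condition (C.1) implies $\max_{i\le n}\|x_i\|^2=o(n)$, so the first claim follows from Lindeberg's theorem. Let $d_2$ be the quadratic Wasserstein distance and $F_n$ the empirical law of the errors. Couple $\hat F_n$ and $F$ optimally, independently for each $i$. Since both laws have mean zero,
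$$d_2\big(\mathcal L_*(Z_n^*),\mathcal L(Z_n)\big)\le\frac{q^{1/2}}\sigma d_2(\hat F_n,F)\le\frac{q^{1/2}}\sigma\Big[\frac{\sigma\|T_n\|}{n^{1/2}}+|\bar\epsilon_n|+d_2(F_n,F)\Big].\tag{4.2}$$
By the strong law, $\bar\epsilon_n\to0$ and $d_2(F_n,F)\to0$ almost surely. $\square$

Compactness results like the next one are familiar in optimal transport; see (Seg22).

**Lemma 4.2.** *Let $\varphi_n$ be finite convex functions on $\mathbb R^p$. Suppose that $\Gamma_n\in\partial\varphi_n(Y_n)$, where $\Gamma_n=O_p(1)$ and $Y_n$ converges in distribution to a law with an everywhere positive density. Then every subsequence has a further subsequence along which $\varphi_n-\varphi_n(0)$ converges locally uniformly to a finite convex function $\varphi$. Along any such subsequence the following hold.*

*(i) If $\bar\Gamma_n\in\partial\varphi_n(\bar Y_n)$ and $\bar Y_n\xrightarrow{d}\bar Y$ with $\bar Y$ absolutely continuous, then $\bar\Gamma_n=\nabla\varphi(\bar Y_n)+o_p(1)\xrightarrow{d}\nabla\varphi(\bar Y)$.*

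*(ii) Suppose that $\varrho(\mathcal L_*(Z_n^*),\mathcal L(Z))\xrightarrow{p}0$, that $h_n=O_p(1)$ is a function of the data, and that $\Gamma_n^*\in\partial\varphi_n(h_n+Z_n^*)$. Then $\varrho(\mathcal L_*(\Gamma_n^*-h_n),\mu_\varphi(h_n))\xrightarrow{p}0$.*

*Proof of Lemma 4.2.* Fix $R>0$ and put $K=p^{1/2}(R+2)$. Consider the $2p$ open unit balls centered at $\pm K$ times the coordinate vectors. For large $n$, each contains $Y_n$ with probability bounded away from zero. Since $\Gamma_n=O_p(1)$, there is an $M$ such that, for large $n$, each ball $B$ contains a point $z_B$ at which $\varphi_n$ has a subgradient $t_B$ with $\|t_B\|\le M$.

Let $\|z\|\le R$ and $v\in\partial\varphi_n(z)$. Choose $B$ whose center has inner product at least $(R+2)\|v\|$ with $v$. Monotonicity of $\partial\varphi_n$ gives
$$\|v\|\le v'(z_B-z)\le t_B'(z_B-z)\le M(K+R+1).$$
So the $\varphi_n$ are eventually uniformly Lipschitz on each bounded set, and the Arzelà–Ascoli theorem gives the subsequence.

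Suppose that $z_n\to z$, that $\varphi$ is differentiable at $z$, and that $v_n\in\partial\varphi_n(z_n)$. The $v_n$ are bounded, and passing to the limit in the subgradient inequality shows that every limit point lies in $\partial\varphi(z)$. Hence $v_n\to\nabla\varphi(z)$. Part (i) follows from the extended continuous mapping theorem.

For (ii), fix $M,\eta>0$. We claim that there are $\delta>0$ and $n_0$ such that $\varrho(\mathcal L(\Gamma-h),\mu_\varphi(h))\le\eta$ whenever $n\ge n_0$, $\|h\|\le M$, $\varrho(\mathcal L(W),\mathcal L(Z))\le\delta$ and $\Gamma\in\partial\varphi_n(h+W)$. Otherwise there would be a sequence of counterexamples with $h$ convergent and $W\xrightarrow{d}Z$, contradicting (i) and the continuity of $\mu_\varphi$. Applying the claim conditionally on the data proves (ii). $\square$

Part (i) of the next lemma is the uniqueness theorem of (Bre91) and (McC95). We include a proof because it also yields the dimension-free bound in (ii). The use of the duality gap to prove stability of Lipschitz transport maps goes back to an argument of Ambrosio reported in (Gig11).

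**Lemma 4.3.** *Let $\varphi_1,\varphi_2$ be finite convex functions on $\mathbb R^q$. Put $g_j=\nabla\varphi_j$ and $\tau=\|\mathcal L(g_1(Z))-\mathcal L(g_2(Z))\|_{TV}$.*

*(i) If $\tau=0$, then $g_1=g_2$ almost everywhere.*

*(ii) If $g_1,g_2$ are $L$-Lipschitz and $\tau<1/24$, then $E\|g_1(Z)-g_2(Z)\|^2\le1200L^2\tau$.*

*Proof of Lemma 4.3.* Let $f=\varphi_2^\dagger-\varphi_1^\dagger$, with $\infty-\infty=0$. Put
$$R=\varphi_1(Z)-\varphi_2(Z),\qquad B=\varphi_2(Z)+\varphi_2^\dagger(g_1(Z))-Z'g_1(Z)\in[0,\infty].$$
We have $\varphi_j^\dagger(g_j(Z))=Z'g_j(Z)-\varphi_j(Z)$. Together with the definition of the conjugate, this gives $f(g_1(Z))=R+B$ and $f(g_2(Z))\le R$. Hence, for every real $x$,
$$P(R\le x<R+B)\le P\big(f(g_1(Z))>x\big)-P\big(f(g_2(Z))>x\big)\le\tau.\tag{4.3}$$
If $\tau=0$, taking all rational $x$ shows that $B=0$ almost surely. This means that $g_1(Z)\in\partial\varphi_2(Z)$ almost surely, which proves (i).

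For (ii), put $N=\|g_1(Z)-g_2(Z)\|$, $\kappa^2=EN^2$ and $Y=N^2/(2L)$. Inserting the bound $\varphi_2(Z+w)\le\varphi_2(Z)+w'g_2(Z)+L\|w\|^2/2$ into the definition of $\varphi_2^\dagger$ and maximizing over $w$ gives $B\ge Y$. Add a constant to $\varphi_1$ so that $ER=0$. The Gaussian Poincaré inequality, $\operatorname{Var}\phi(Z)\le E\|\nabla\phi(Z)\|^2$, yields
$$ER^2\le\kappa^2,\qquad\operatorname{Var}N\le4L^2,\qquad EN^4\le\kappa^4+16L^2\kappa^2.$$
Integrating (4.3) over $x\in[-M,2M]$, we obtain
$$E\big[\mathbf 1(|R|\le M)\min(Y,M)\big]\le3M\tau.\tag{4.4}$$

Suppose that $\kappa\ge8L$. Then $(EN)^2\ge15\kappa^2/16$, and Chebyshev's inequality gives $P(N<\kappa/2)\le1/2$ and $P(|R|>2\kappa)\le1/4$. On $\{N\ge\kappa/2\}$ we have $Y\ge\kappa$. So (4.4) with $M=2\kappa$ gives $\kappa/4\le6\kappa\tau$, contrary to $\tau<1/24$.

Thus $\kappa<8L$, and so $EY^2\le20\kappa^2$. By (4.4),
$$\frac{\kappa^2}{2L}=EY\le3M\tau+\frac{E[Y|R|]+EY^2}{M}\le3M\tau+\frac{25\kappa^2}{M}.$$
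Taking $M=100L$ proves (ii). $\square$

**Lemma 4.4** (RIGIDITY). *Let $\psi$ be a finite convex function on $\mathbb R^p$, let $g=\nabla\psi$, and let $S$ be the support of $\mu_\psi(0)$. If $\mu_\psi(h)=\mu_\psi(0)$ for all $h\in S$, then $S$ is a closed subgroup and $g=\Pi_S(\cdot+b)$ almost everywhere, for some $b\in\mathbb R^p$.*

*Proof of Lemma 4.4.* Let $h\in S$. The laws of $h+Z$ and $Z$ are mutually absolutely continuous, so $g(h+Z)$ has support $S$. By hypothesis it has support $S+h$. Thus $S+h=S$, and $k-h\in S$ for all $h,k\in S$. So $S$ is a closed subgroup.

Apply Lemma 4.3(i) to $\psi$ and $z\mapsto\psi(z+h)-h'z$. These locally Lipschitz functions have the same gradient almost everywhere, so they differ by a constant:
$$\psi(z+h)=\psi(z)+h'z+c(h),\qquad z\in\mathbb R^p,\ h\in S.\tag{4.5}$$
Here $c(h)=\psi(h)-\psi(0)$ is continuous. Using (4.5) twice gives $c(h+k)=c(h)+c(k)+h'k$. Hence $c(h)-\|h\|^2/2$ is continuous and additive on $S$. By (2.2), it equals $b'h$ for some $b$. For $h\in S$, (4.5) now gives
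$$\psi^\dagger(h)=\sup_z\{h'(z+h)-\psi(z+h)\}=\psi^\dagger(0)+\tfrac12\|h\|^2-b'h.\tag{4.6}$$

For almost every $z$, the point $g(z)$ lies in $S$. It maximizes $z't-\psi^\dagger(t)$ over $t\in\mathbb R^p$, and the maximum $\psi(z)$ is finite. So $\psi^\dagger(0)$ is finite by (4.6), and $g(z)$ maximizes $(z+b)'t-\|t\|^2/2$ over $t\in S$. That is, $g(z)$ is a point of $S$ nearest to $z+b$. $\square$

*Proof of Theorem 3.1.* By (4.1) and Lemma 4.1, Lemma 4.2 applies to $\psi_n$ with $(Y_n,\Gamma_n)=(Z_n,T_n)$. Every subsequential limit $\psi$ of $\psi_n-\psi_n(0)$ satisfies $\psi(0)=0$ and $\mathcal L(\nabla\psi(Z))=G_\infty$. By Lemma 4.3(i), only one finite convex function has these properties, so the whole sequence converges. The two displayed assertions follow from parts (i) and (ii) of Lemma 4.2, the latter with $h_n=T_n$ and $\Gamma_n^*=T_n+T_n^*$. The last assertion follows from the continuity of $\mu_\psi$. $\square$

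*Proof of Theorem 3.2.* Let $\psi$ be as in Theorem 3.1, $g=\nabla\psi$, and $S$ the support of $G_\infty$. Then
$$\varrho(\hat G_n,G_n)\xrightarrow{d}\varrho\big(\mu_\psi(T_\infty),\mu_\psi(0)\big).$$
Since $\mu_\psi$ is continuous, (a) is equivalent to
$$\mu_\psi(h)=\mu_\psi(0)\quad\text{for all }h\in S.\tag{4.7}$$

If (4.7) holds, Lemma 4.4 gives $g=\Pi_S(\cdot+b)$ almost everywhere. Both maps are continuous almost everywhere, so $g(Z_n)-\Pi_S(Z_n+b)=o_p(1)$, and (c) follows. Clearly (c) implies (b).

Assume (b). The map $\Pi_H(\cdot+b)$ is almost everywhere the gradient of the finite convex function $z\mapsto\sup_{t\in H}\{(z+b)'t-\|t\|^2/2\}$. By Lemma 4.3(i), it equals $g$ almost everywhere. For $h\in H$, we have $\Pi_H(z+h)=\Pi_H(z)+h$ for almost every $z$. Since $S\subset H$, this gives (4.7).

For the last assertion, apply the first part of the proof of Theorem 3.1 to $\psi_n(z)-a_n'z$. This gives a finite convex $\psi$ with $T_n-a_n=\nabla\psi(Z_n)+o_p(1)$. After adding a constant $c$ to $a_n$, we may assume that the support $S$ of $\mu_\psi(0)$ contains $0$. Put
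$$\varphi_n(z)=\psi_n(a_n+z)-2a_n'z,\qquad h_n=T_n-a_n,\qquad\Gamma_n^*=h_n+(T_n^*-a_n).$$
By (4.1), $\Gamma_n^*\in\partial\varphi_n(h_n+Z_n^*)$.

Under the joint law of the data and the resample, (a) implies $\Gamma_n^*=O_p(1)$. By Lemma 4.1, $h_n+Z_n^*$ converges in distribution to $\mu_\psi(0)*N(0,I)$, which has a positive density. Lemma 4.2 therefore gives, along a subsequence, a finite convex $\varphi$ with
$$\varrho\big(\mathcal L_*(T_n^*-a_n),\mu_\varphi(h_n)\big)\xrightarrow{p}0.$$
As before, (a) forces $\mu_\varphi(h)=\mu_\psi(0)$ for all $h\in S$. Taking $h=0$ and using Lemma 4.3(i), we get $\nabla\varphi=\nabla\psi$ almost everywhere. So (4.7) holds, and Lemma 4.4 completes the proof. $\square$

*Proof of Corollary 3.3.* Part (i) is the case $H=V$ of Theorem 3.2. Now suppose that the bootstrap is consistent. By the preceding proof, (b) holds with $H$ equal to the support of $G_\infty$. Write $H$ as in (2.2). If $k=0$, then $G_\infty=N(\Pi_Vb,\Pi_V)$. If $k\ge1$, there is a $w$ with $w'H=\mathbb Z$, and $w'T_\infty$ has support $\mathbb Z$. For convex penalties the maps $\nabla\psi_n$, and hence their limit, are 1-Lipschitz, so the support of $w'T_\infty$ is an interval. This proves (ii).

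Finally, $\Pi_H(Z+b)$ is the sum of $\Pi_V(Z+b)$ and an independent discrete vector in $V^\perp$. So $w'T_\infty$ is discrete if $w\perp V$ and absolutely continuous otherwise, which proves (iii). $\square$

*Proof of Corollary 3.4.* Under $\beta_{n,h}$, the vector $h_n=D_n(\hat\beta_n-\beta)$ lies in $\partial\psi_n(h+Z_n)$. By Lemma 4.2(i), $h_n\xrightarrow{d}\Pi_H(h+Z+b)$, which gives the limit of $G_{n,h}$. The bound (4.2) holds with $h_n-h$ in place of $T_n$, so Lemma 4.2(ii) gives $\varrho(\hat G_n,\mu_\psi(h_n))\xrightarrow{p}0$. The limit of $h_n$ lies in $H$, where $\mu_\psi$ equals $G_\infty$. If $h\in H$, the two limits agree. If not, they are carried by the disjoint sets $H$ and $H-h$. $\square$

*Proof of Theorem 3.6.* The likelihood ratio of $\beta_{n,h}$ to $\beta$ is $\exp(h'Z_n-\|h\|^2/2)$. Every subsequence has a further subsequence along which $(T_n,Z_n)\xrightarrow{d}(T_\infty,Z)$. By Le Cam's third lemma (Theorem 6.6, (vdV98)), along this subsequence $G_{n,h_n}\to\mu(h)$ whenever $h_n\to h$, where
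$$\mu(h)(A)=E\big[\mathbf 1(T_\infty-h\in A)\exp(h'Z-\|h\|^2/2)\big].$$
Since $\tilde G_n=G_{n,T_n}$ and $\mu$ is continuous, consistency along the subsequence is equivalent to $\mu(h)=G_\infty$ for all $h\in H$.

The translate of $\mu(h)$ by $h$ has the same null sets as $G_\infty$. So this condition forces $H+h=H$ for all $h\in H$, and $H$ is a subgroup. As the original subsequence was arbitrary, the equivalence follows.

The rest is the usual proof of the convolution theorem, restricted to $V$. For $v\in V$ and $s\in\mathbb R^p$,
$$E\exp\{is'(T_\infty-v)+v'Z-v'v/2\}=E\exp(is'T_\infty).$$
The left side is entire in $v\in V+iV$. Putting $v=-i\Pi_Vs$ gives
$$E\exp(is'T_\infty)=\exp(-s'\Pi_Vs/2)\,E\exp\{is'(T_\infty-\Pi_VZ)\},$$
and $T_\infty-\Pi_VZ\in H$. Thus $w'T_\infty$ has a density unless $w\perp V$, in which case $w'H$ is countable. $\square$

*Proof of Theorem 3.7.* Here $Z_n$ is exactly standard normal, and we write $Z$ for it. Put $g=\nabla\psi_n$, $r(z)=z-g(z)$, $T=g(Z)$ and $\mu=\mu_{\psi_n}$. Then $G_n=\mu(0)$ and $\tilde G_n=\mu(T)$. Take $L=1$ in part (i). Almost everywhere, $\nabla g$ is symmetric with $0\preceq\nabla g\preceq LI$, so both $g$ and $r$ are $L$-Lipschitz. Let $W$ be a standard normal vector independent of everything else, and let $E_W$ denote expectation over $W$.

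Let $m(h)$ and $\Sigma(h)$ be the mean and covariance of $\mu(h)$. Put $J(h)=E\nabla g(h+W)$, $J=J(0)$ and $\Omega=\operatorname{Cov}r(W)$. Gaussian integration by parts gives $\operatorname{Cov}(g(h+W),W)=J(h)$. Regression on $W$ and the Poincaré inequality then yield
$$J(h)^2\preceq\Sigma(h)\preceq LJ(h),\qquad(I-J)^2\preceq\Omega,\qquad\Omega\preceq I-J\ \text{ if }L=1.\tag{4.8}$$

*Step 1: a reduction.* Let $\alpha=\|J\Omega J\|$, which is at most $L^4$. We claim that
$$\omega_n^2\le C(L)\,\alpha^{1/2}.\tag{4.9}$$
By (4.8), each eigenvalue $\lambda$ of $J$ satisfies $\lambda^2(1-\lambda)^2\le\alpha$. Let $V$ be spanned by the eigenvectors with $\lambda>1/2$. The remaining eigenvalues are at most $2\alpha^{1/2}$.

Write a unit vector as $a=a_1+a_2$, with $a_1\in V$ and $a_2\in V^\perp$. Then
$$a'(T-\Pi_VZ)=-a_1'r(Z)+a_2'g(Z).$$
Since $a_1=Jv$ with $\|v\|\le2$, the first term has variance at most $4\alpha$. The second has variance at most $La_2'Ja_2\le2L\alpha^{1/2}$. This proves (4.9).

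*Step 2: proof of (i).* Put $\delta=E\Delta(\mu(T),\mu(0))$ and $\theta=(2\gamma)^{1/2}<1$, and define
$$\eta(h)=\min\{1,\ \|m(h)-m(0)\|+\|\Sigma(h)-\Sigma(0)\|\}.$$
We first show that
$$E\eta(T)\le C(\theta)\,\delta^\theta.\tag{4.10}$$

Fix $h$ and a unit vector $a$. Let $F_0,F_1$ be the distribution functions of $a't$ under $\mu(0)$ and $\mu(h)$, and let $\ell$ be their Lévy distance. Suppose that $0<\ell\le1/8$. Both laws are 1-Lipschitz images of $W$, so by Gaussian concentration each puts mass at most $2e^{-x^2/2}$ at distance more than $x$ from its mean. Their means therefore differ by at most an absolute constant. Translate both so that $F_0$ has mean zero.

For almost every $x$, we have $|F_0-F_1|(x)\le\ell+F_0(x+\ell)-F_0(x-\ell)$. Hence, for $M\ge1$,
$$\int(1+2|x|)\,|F_0-F_1|(x)\,dx\le CM^2\ell+Ce^{-M^2/8}.$$
With $M^2=8\log(1/\ell)$, this shows that the means and variances differ by at most $C\ell\log(1/\ell)\le C(\theta)\ell^\theta$. Taking the supremum over $a$, and using $\eta\le1$ when the distance exceeds $1/8$, we get $\eta(h)\le C(\theta)\Delta(\mu(h),\mu(0))^\theta$. Jensen's inequality gives (4.10).

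Now fix a unit vector $a$. Let $\zeta=a'Z$, and let $\bar\zeta$ be an independent standard normal variable. Put
$$\bar T=g\big(Z+(\bar\zeta-\zeta)a\big),\qquad u=\bar T-T,\qquad s=|\bar\zeta-\zeta|.$$
Then $\bar T$ has the same law as $T$, $\|u\|\le s$, and $E[(\bar\zeta-\zeta)u]=2Ja$. By (4.8) and the Cauchy–Schwarz inequality,
$$a'J\Omega Ja\le a'J(I-J)Ja\le\tfrac12E\,u'(I-J)u.\tag{4.11}$$

Let $\chi(t)=u'(I-J(T+tu))u\in[0,s^2]$. By (4.8), $I-J\preceq I-\Sigma(0)$ and $I-\Sigma(T)\preceq2(I-J(T))$. Also $\|\Sigma(T)-\Sigma(0)\|\le\eta(T)$, because both matrices lie between $0$ and $I$. Hence
$$u'(I-J)u\le2\chi(0)+s^2\eta(T).\tag{4.12}$$
Since $\nabla m(h)=J(h)-I$,
$$\int_0^1\chi(t)\,dt=u'\big(m(T)-m(\bar T)\big)\le(s+s^2)\,\bar\eta,\qquad\bar\eta=\eta(T)+\eta(\bar T).$$
Here we used $\chi\le s^2$ in case one of the two values of $\eta$ equals one. So there is a $t\in[0,1/(1+s)]$ with $\chi(t)\le(1+s)^3\bar\eta$, and $\|tu\|\le1$ for this $t$.

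We have $\chi(t)=E_Wf(W+tu)$, where $f(z)=u'(I-\nabla g(T+z))u\in[0,s^2]$. A change of measure and Hölder's inequality give
$$\chi(0)=E_W\big[f(W+tu)\,e^{-tu'W-t^2\|u\|^2/2}\big]\le C(\theta)s^{2(1-\theta)}\chi(t)^\theta\le C(\theta)(1+s)^3\bar\eta^{\,\theta}.$$
Combine this with (4.11) and (4.12). Since $s$ is the absolute value of an $N(0,2)$ variable, Hölder's inequality and (4.10) yield
$$\alpha\le C(\theta)\,[E\eta(T)]^\theta\le C(\theta)\,\delta^{\theta^2}.$$
Now (4.9) proves (i).

*Step 3: proof of (ii).* Put $\delta=E\|\mu(T)-\mu(0)\|_{TV}$. Define $N_h(z)=\|r(z+h)-r(z)\|$, and now let
$$\eta(h)=\min\{1,[EN_h(W)^2]^{1/2}\}.$$
Lemma 4.3(ii), applied to $g$ and $g(\cdot+h)-h$, gives $\eta(h)^2\le C(L)\|\mu(h)-\mu(0)\|_{TV}$. Thus $E\eta(T)^2\le C(L)\delta$.

Fix a unit vector $a$ and a number $s\in(0,1]$. Put $\bar T=g(Z+sa)$ and $u=\bar T-T$, so that $\|u\|\le Ls$. We use two elementary bounds on Gaussian shifts:
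$$E|f(W+v)|\le e^{\|v\|^2/2}[Ef(W)^2]^{1/2},\qquad|Ef(W+v)-Ef(W)|\le\|v\|\sup|f|.\tag{4.13}$$
The first gives $E\eta(\bar T)\le C(L)\delta^{1/2}$. By the triangle inequality,
$$\|r(W+u)-r(W)\|\le\min\{L^2,\ N_T(W+u)+N_{\bar T}(W)\}.$$
Applying the first bound in (4.13) conditionally on $Z$, we obtain
$$E\|r(W+u)-r(W)\|\le C(L)\,E[\eta(T)+\eta(\bar T)]\le C(L)\delta^{1/2}.\tag{4.14}$$

For Lipschitz $f$ and $\phi$, the Gaussian covariance identity (cf. (BGH01)) states that
$$\operatorname{Cov}(f(W),\phi(W))=E\,\nabla f(W)'\xi(W),\qquad\xi(z)=\int_0^1E\nabla\phi\big(tz+(1-t^2)^{1/2}W\big)\,dt.$$
Take $\phi=a'Jr$, which is $L^2$-Lipschitz. Then $\|\xi\|\le L^2$. Moreover $\xi$ is $L^2$-Lipschitz, by the second bound in (4.13) and because $\int_0^1t(1-t^2)^{-1/2}dt=1$. With $f=u'r$ for fixed $u$, the symmetry of $\nabla r$ gives
$$u'\Omega Ja=E_W\,\xi(W)'\nabla r(W)u.$$

On the other hand,
$$E_W\,\xi(W)'[r(W+u)-r(W)]=\int_0^1E_W\,\xi(W)'\nabla r(W+tu)u\,dt.$$
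In the integrand, first replace $\xi(W)$ by $\xi(W+tu)$, and then remove the shift $tu$ by the second bound in (4.13). Each operation changes the value by at most $L^3\|u\|^2$. Taking expectations over $Z$ and using (4.14), we get
$$|(Eu)'\Omega Ja|\le C(L)(\delta^{1/2}+s^2).$$

Finally, $Eu=\int_0^sJ(ta)a\,dt$, and $\|J(ta)-J\|\le Lt$ by (4.13). So $\|Eu-sJa\|\le Ls^2$, and therefore
$$a'J\Omega Ja\le C(L)\,(\delta^{1/2}/s+s).$$
Choose $s=\delta^{1/4}$, or let $s\to0$ if $\delta=0$. Then $\alpha\le C(L)\delta^{1/4}$, and (4.9) proves (ii). $\square$

*Proof of Corollary 3.8.* The bound (4.2) holds for every design. For normal errors, $Ed_2(F_n,F)^2=O(n^{-1}\log\log n)$ by (BL19). Hence the right side of (4.2) tends to zero in probability. Since $\nabla\psi_n$ is 1-Lipschitz, (4.1) gives $d_2(\hat G_n,\tilde G_n)\xrightarrow{p}0$, and so $\Delta(\hat G_n,\tilde G_n)\xrightarrow{p}0$. Thus $\Delta(\tilde G_n,G_n)\xrightarrow{p}0$. As $\Delta\le1$, its expectation tends to zero, and Theorem 3.7(i) applies. $\square$
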